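# How Many Objects Can a Linear Readout Name? The Recognition Capacity of Object Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of manifold capacity counts the object manifolds that a perceptron can split into two random classes. In recognition, every object has its own linear unit, which must beat all the others at every point of that object's manifold. We determine how many independently drawn objects $N$ neurons can support, when the units are trained jointly on the complete manifolds and a vanishing fraction of objects may fail. In three models the number is $e^{CN+o(N)}$, and we find $C$ exactly.

- For Gaussian manifolds of dimension $o(N)$ and angular radius $\theta\in(0,\pi/2)$, it is $C=-\log\sin\theta$.
- For independent, identically distributed neurons with finitely many response levels and views, $C$ is the least mutual information under a barycenter constraint.
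- For randomly rotated manifolds of any dimension, read out without biases, $C$ is the exponential decay rate of the measure of the smallest Voronoi flower, whenever that rate exists and is finite.

The converses rest on a theorem valid for every distribution of finite manifolds. Joint training gains at most a factor polynomial in $N$, and logarithmic in the size of the data, over building each unit from its own object alone.

## 1 Introduction

### 1.1 Invariant Object Recognition

An observer who recognizes an object names it among many alternatives, whatever its pose, position or lighting. The responses of a neural population to all views of one object form its *manifold*. A standard model of naming, used in the last layer of deep networks, gives each object a linear unit and reports the unit with the largest output. We ask how many objects such a readout can name, and which properties of the manifolds decide the answer.

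### 1.2 Winner-Take-All Readout of Manifolds

Let $M^1,\dots,M^P$ be nonempty compact subsets of $\mathbb R^N$, drawn independently from one distribution, the *ensemble*. A *unit* is an affine function $\ell(x)=w\cdot x+b$. It is *bias-free* if $b=0$. A set $S$ of objects is *recognizable* if there are units with

$$\ell_\mu(x)>\ell_\nu(x)\qquad\text{for all distinct }\mu,\nu\in S\text{ and all }x\in M^\mu .$$

The weights are arbitrary real numbers and may depend on all the manifolds. Let $A_P$ be the largest value of $|S|/P$. When $|S|\ge2$, the remaining objects can be given the average of the units in $S$, so $A_P$ is also the best fraction recognized by a readout with $P$ units.

Put $P=\lceil e^{rN}\rceil$ with $r>0$, and let $N\to\infty$. A sequence of ensembles has **recognition capacity** $C$ if

$$\mathbb E A_P\to1\ \text{ for } r<C,\qquad \limsup \mathbb EA_P<1\ \text{ for } r>C .$$

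The capacity is **strong** if $\mathbb EA_P\to0$ for $r>C$. Thus naming $P$ objects takes about $(\log P)/C$ neurons.

### 1.3 Earlier Theories of Linear Readout

Cover [1] and Gardner [2] found the capacity of a perceptron for points with binary labels. Chung, Lee and Sompolinsky [3, 4] extended Gardner's replica theory to manifolds. For high-dimensional manifolds, their capacity depends mainly on the product $R_M\sqrt{D_M}$ of an effective radius and the root of an effective dimension.

Chapter 5 of [3] singles out the *object recognition limit*, in which one object is separated from all the others. It is treated there by substituting $f=1/P$ into formulas derived for a fixed fraction $f$ of positive labels. For segments of half-length $R$, this suggests $N\approx2(1+R^2)\log P$.

The replica theory of the multiclass perceptron [5] concerns points and a fixed number of classes. Zheng, Achanta and Benjamini [6] analyze many classes, assuming that each unit is built from its own class alone. Prototype readouts, which have this property, are studied in [7, 8], and [8] stresses the gap between capacity theory and multiclass accuracy.

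Exponentially many classes suggest channel coding. Our achievability arguments are indeed those of Shannon [9] and of mismatched decoding [10, 11]. The converses of coding theory do not apply, because they fix the decoder before the noise is drawn. Our readout has seen every point on which it is tested. Low-dimensional Gaussian manifolds are almost surely disjoint, so a nonlinear decoder can name any number of them. Each new object also brings $N+1$ new weights. We know of no earlier converse for jointly trained readouts in this regime.

We address three questions.

1. How much is gained by training the units jointly?
2. What is the recognition capacity, and which features of the geometry or of the neural responses set it?
3. When does the dimension of the manifolds matter?

### 1.4 Outline of Results

**Section 2: Joint training.** Take any ensemble of manifolds with at most $m$ points. A *rule* builds the unit of an object from that object alone. Whatever fraction of $P$ objects joint training recognizes, some rule recognizes that fraction, less $\varepsilon$, among $P/\Lambda$ new objects. Here $\Lambda=O(N^4\log(2mP)/\varepsilon^4)$ (Theorem 3).

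**Section 3: Low-dimensional manifolds.** For the Gaussian manifolds of [3], with dimension $D=o(N)$ and angular radius $\theta\in(0,\pi/2)$, the strong capacity is $-\log\sin\theta$ (Theorem 6). For balls of radius $R$ it equals $\frac12\log(1+R^{-2})$.

**Section 4: Discrete responses.** For independent, identically distributed neurons with finitely many response levels and views, the capacity has a formula involving a single neuron (Theorem 8). For exchangeable views, it is the least mutual information of a martingale coupling between the mean response and the response to one view.

**Section 5: Any dimension.** For randomly rotated manifolds and bias-free units, one spherical volume determines the capacity (Theorem 11). For balls with orthonormal axes, $D/N\to d\in(0,1)$ and $R^2d<1$,

$$C=\frac{1+d}{2}\log\frac{1+R^2}{1+d}+\frac d2\log d-\log R. \tag{1}$$

**Section 6: Extension.** For Gaussian manifolds of fixed shape, we find the strong capacity when each object pools $k$ view-tuned units.

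### 1.5 Conclusion and Open Directions

Naming and binary classification depend on different geometry. For Gaussian manifolds with $D=o(N)$, only the angular radius enters the recognition capacity. For balls, dimension enters when $D$ is proportional to $N$, and the capacity vanishes when $R\sqrt D$ reaches $\sqrt N$.

Our capacity tolerates a vanishing fraction of failed objects, and we do not determine the threshold for recognizing every object. We prove that the capacity is strong only for low-dimensional Gaussian manifolds and for binary neurons with exchangeable views. Biases in Theorem 11, and sharp thresholds for $P$ polynomial in $N$, also remain open.

Throughout, logarithms are natural, $K,K_1,\dots$ are absolute constants, and $\sigma$ is the uniform probability measure on $S^{N-1}$. A cap of angular radius $\alpha\le\pi/2$ has measure at most $(\sin\alpha)^{N-1}$. Nets and optimizers are chosen measurably.

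## 2 Joint Training and Single-Object Rules

### 2.1 Model

In this section an object is a list of $m$ points, with repetitions allowed, and the ensemble is arbitrary. We append a constant coordinate, so that a unit is a vector $w\in\mathbb R^n$ with $n=N+1$. For bias-free units, $n=N$.

The pairs $(M,w)$ and $(M',w')$ are *compatible* if $(w-w')\cdot x>0$ on $M$ and $(w'-w)\cdot x>0$ on $M'$. They are *firmly compatible* if both inequalities hold with "$\ge1$". An object without a unit is firmly compatible with everything.

A *rule* $\Phi$ assigns to each object either a unit or no unit. Rules are linear versions of the marginal classifiers of [6]. Let $\eta(\Phi)$ be the probability that an object receives a unit. Let $p(\Phi)$ be the probability that two independent objects are incompatible. Define

$$V(t)=\sup_\Phi\,\big[\eta(\Phi)-t\,p(\Phi)\big].$$

This quantity involves only two objects.

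### 2.2 Sampling and Counting

The first lemma is the sampling lemma of linear programming [12].

**Lemma 1.** Let $F_1,\dots,F_{k+1}$ be exchangeable random polyhedra in $\mathbb R^n$. The probability that $F_1\cap\dots\cap F_k$ is nonempty and its point of least norm lies outside $F_{k+1}$ is at most $(n+1)/(k+1)$.

*Proof.* By Helly's theorem, some subfamily of at most $n+1$ sets has the same least norm on its intersection as the whole family, with the value $\infty$ for an empty intersection. Deleting a set outside this subfamily preserves emptiness, or preserves the unique point of least norm. So the event can occur for at most $n+1$ choices of the deleted index. Exchangeability finishes the proof. ∎

**Lemma 2.** Fix objects $R_1,\dots,R_k$. Let $v=(v_1,\dots,v_k)$ give each of them a unit or no unit. Let $\Gamma(v)$ be the set of objects $M$ for which some $(M,w)$ is firmly compatible with all the $(R_i,v_i)$. As $v$ varies, $\Gamma(v)$ cuts out at most

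$$2^k\big[1+P(2mk)^{n+1}\big]^{kn}$$

subsets of any $P$ objects.

*Proof.* Fix which $R_i$ have units. There are $2^k$ choices. For a given $M$, the condition on $w$ is a system $Bw\ge\beta(v)$ with at most $2mk$ rows. The matrix $B$ does not depend on $v$, and $\beta$ is affine in $v$.

By Farkas' lemma, the system is infeasible exactly when $y\cdot\beta(v)>0$ for some extreme ray $y$ of $\{y\ge0:B^{\mathsf T}y=0\}$. An extreme ray is determined by its support, which has at most $n+1$ elements. So there are at most $(2mk)^{n+1}$ rays for each object. Finally, $h$ affine inequalities on $\mathbb R^{kn}$ have at most $(1+h)^{kn}$ truth patterns. ∎

### 2.3 The Reduction

**Theorem 3.** For every ensemble of objects with at most $m$ points, every $P\ge1$ and every $\varepsilon\in(0,1)$,

$$V(P)\le\mathbb EA_P\le V(P/\Lambda)+\varepsilon,\qquad \Lambda=\frac{K n^4\log(2mP)}{\varepsilon^4}.$$

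*Proof.* Under any rule, the objects that have a unit and are compatible with all the others form a recognizable set. An object belongs to it with probability at least $\eta-(P-1)p$. This proves the lower bound.

For the upper bound, choose a largest recognizable set $S$ and scale its units so that they are firmly compatible. Give the other objects no unit, and relabel all objects by a uniform random permutation. The pairs $(M^\mu,w_\mu)$ are then exchangeable, the $M^\mu$ are independent, and $\mathbb P(\mu\in S)=\mathbb EA_P$.

Let $k_2\le k_1\le P/2$ be integers, and draw fresh objects $\tilde M^1,\dots,\tilde M^{k_2}$. Define three random rules.

- $\Psi(M)$ is the unit of least norm that makes $M$ firmly compatible with $(M^\mu,w_\mu)$ for all $\mu\le k_1$.
- $\Psi'(M)$ is the unit of least norm that makes $M$ firmly compatible with $(\tilde M^i,\Psi(\tilde M^i))$ for all $i\le k_2$.
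- $\Phi(M)=\frac12\big(\Psi(M)+\Psi'(M)\big)$.

Each rule gives no unit when the vectors it requires do not exist.

*Incompatibility.* Let $M,M'$ be fresh objects. Condition on $\Psi$ and $M$, and apply Lemma 1. The pairs $(M,\Psi'(M))$ and $(M',\Psi(M'))$ fail to be firmly compatible with probability at most $(n+1)/(k_2+1)$. The same holds with $M$ and $M'$ exchanged.

Firm compatibility is a convex condition on the pair of units. If neither failure occurs, the averaged units are therefore compatible. Hence

$$\mathbb E\,p(\Phi)\le\frac{2(n+1)}{k_2+1}. \tag{2}$$

*Coverage of the sample.* Fix $\mu>k_1$. If $\mu\in S$, then $w_\mu$ shows that $\Psi(M^\mu)$ exists. It also shows that $\Psi'(M^\mu)$ exists, unless $(M^\mu,w_\mu)$ fails to be firmly compatible with some $(\tilde M^i,\Psi(\tilde M^i))$. For each $i$, Lemma 1 applied conditionally on $\tilde M^i$ bounds that probability by $(n+1)/(k_1+1)$. So

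$$\mathbb P\big(\Phi(M^\mu)\text{ exists}\big)\ge\mathbb EA_P-\frac{k_2(n+1)}{k_1+1}. \tag{3}$$

*Coverage of the ensemble.* The domain of $\Phi$ is the intersection of two sets of the kind in Lemma 2. Their reference objects are $M^1,\dots,M^{k_1}$ and $\tilde M^1,\dots,\tilde M^{k_2}$. The remaining $h=P-k_1\ge P/2$ objects are independent of these reference objects.

By Lemma 2, the number $\Pi$ of subsets that such intersections cut out of $h$ objects satisfies $\log\Pi\le K_1k_1n^2\log(2mP)$. The symmetrization inequality [13, Ch. 3] bounds the expected supremum of empirical frequency minus probability, over such a class, by $2\sqrt{2(\log\Pi)/h}$. With (3), this gives

$$\mathbb E\,\eta(\Phi)\ge\mathbb EA_P-\frac{k_2(n+1)}{k_1+1}-4\sqrt{\frac{K_1k_1n^2\log(2mP)}{P}}. \tag{4}$$

Take

$$k_1=\Big\lfloor\frac{\varepsilon^2P}{K_2n^2\log(2mP)}\Big\rfloor,\qquad k_2=\Big\lfloor\frac{\varepsilon(k_1+1)}{3(n+1)}\Big\rfloor,$$

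with $K_2$ large. Each loss in (4) is then at most $\varepsilon/3$. By (2), $(P/\Lambda)\,\mathbb Ep(\Phi)\le\varepsilon/3$ for $K=72K_2$. Some realization of $\Phi$ therefore has $\eta-(P/\Lambda)p\ge\mathbb EA_P-\varepsilon$. ∎

### 2.4 Discussion

Extending a solution from a small sample is an idea from property testing [14]. A rule obtained in that way is compatible with most of the original solution, but it need not be compatible with itself. Here convexity repairs this in one step, by averaging two rules.

Below we always take $\varepsilon=1/N$, $P=\lceil e^{rN}\rceil$ and $\log m=O(N)$. Then $\Lambda$ is polynomial in $N$, and

$$\mathbb EA_P\le V(t)+1/N\qquad\text{with }t=e^{(r-o(1))N}. \tag{5}$$

## 3 Recognition of Low-Dimensional Manifolds

### 3.1 Objects with a Common Center

We first bound $V(t)$ for an arbitrary ensemble of objects $M=(x_1,\dots,x_m)$. Write $\ell_M$ for the unit that a rule gives to $M$.

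The *information density* of a pair of random variables is the logarithm of the density of their joint law with respect to the product of their marginals. We use it only when this density exists. Its mean is the mutual information $I$, and its use in part (b) below is standard [15].

**Lemma 4.** For every rule and every $t>0$, there are a function $q:\mathbb R^N\to[-\infty,\infty)$ and a set $G$ of objects with units, such that $\mathbb P(G)\ge\eta-tp$ and the following hold.

(a) If $M\in G$, then $\ell_M>q$ on $M$.

(b) If $Y$ is a random vector and $(M,Y)$ has information density $\imath$, then for every $\gamma$,

$$\mathbb P\big(M\in G,\ \ell_M(Y)>q(Y)\big)\le e^\gamma/t+\mathbb P(\imath>\gamma).$$

*Proof.* Set $\ell_M=-\infty$ when $M$ has no unit, and let

$$q(y)=\inf\{s\in\mathbb R:\mathbb P(\ell_M(y)>s)\le1/t\}.$$

Then $\mathbb P(\ell_M(y)>q(y))\le1/t$. If $q(y)$ is finite, we also have $\mathbb P(\ell_M(y)\ge q(y))\ge1/t$.

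Let $G$ be the set of objects with $\ell_M>q$ on $M$. An object outside $G$ that has a unit is incompatible with an independent object with probability at least $1/t$. By Markov's inequality, such objects have probability at most $tp$.

The event in (b) has probability at most $1/t$ under the product of the marginals. On $\{\imath\le\gamma\}$, the joint law is at most $e^\gamma$ times that product. ∎

**Lemma 5.** Fix convex weights $\lambda_j$ and let $c=\sum_j\lambda_jx_j$. If $(c,x_j)$ has information density $\imath_j$, then for all $t>0$ and all $\gamma$,

$$V(t)^2\le2\sum_{j=1}^m\big[e^\gamma/t+\mathbb P(\imath_j>\gamma)\big].$$

*Proof.* Draw $c$, and then draw two objects $M,\tilde M$ independently given $c$. Both lie in $G$ with probability $\mathbb E[\mathbb P(G\mid c)^2]\ge\mathbb P(G)^2$.

The pair $(M,\tilde x_j)$ has information density $\imath_j(c,\tilde x_j)$, and similarly for $(\tilde M,x_j)$. Suppose both objects are in $G$ and none of the $2m$ corresponding events of Lemma 4(b) occurs. Then

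$$\ell_M(c)=\sum_j\lambda_j\ell_M(\tilde x_j)\le\sum_j\lambda_jq(\tilde x_j)<\sum_j\lambda_j\ell_{\tilde M}(\tilde x_j)=\ell_{\tilde M}(c).$$

By symmetry $\ell_{\tilde M}(c)<\ell_M(c)$, which is a contradiction. So $\mathbb P(G)^2$ is at most the total probability of those $2m$ events. ∎

### 3.2 Gaussian Manifolds

As in [3], let

$$M=\Big\{x_0+\sum_{i=1}^Ds_iu_i:\ s\in\mathcal S\Big\},$$

where $x_0,u_1,\dots,u_D$ are independent standard Gaussian vectors in $\mathbb R^N$ and the *shape* $\mathcal S\subset\mathbb R^D$ is compact. The *angular radius* of the shape is the half-angle of the narrowest circular cone in $\mathbb R^{D+1}$ containing all the vectors $(1,s)$.

**Theorem 6.** Suppose $D=o(N)$ and the angular radius tends to $\theta\in(0,\pi/2)$. With or without biases, the strong recognition capacity is

$$C=-\log\sin\theta .$$

*Proof.* Let $z$ be the point of least norm in the convex hull of the normalized vectors $(1,s)$. Then $e=z/|z|$ is the axis of the narrowest cone, and $|z|$ is the cosine of its half-angle. Let $X$ be the matrix with columns $x_0,u_1,\dots,u_D$.

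*Achievability.* Give each object the bias-free unit $w=Xe/|Xe|$, which is uniform on the sphere. Fix a small $h>0$. With probability tending to one, all singular values of $X/\sqrt N$ are $1+o(1)$, so every point of $M$ is within angle $\theta+h$ of $w$.

The directions of $M$ lie in a subspace of dimension $D+1$, so they have an angular $h$-net of size $e^{o(N)}$. A unit vector that ties or beats $w$ somewhere on $M$ is within angle $\theta+2h$ of this net. The probability that any of the other units does so is at most $Pe^{o(N)}\sin^{N-1}(\theta+2h)$. For $r<C$ and small $h$, this tends to zero.

*Converse.* By Carathéodory's theorem in the supporting hyperplane at $z$, there are $m\le D+1$ vectors $(1,s_j)$ on the boundary of the cone, with a convex combination that is a positive multiple of $e$. Keep only the corresponding points $x_j$ of each manifold. This can only increase $A_P$. Let $c$ be the same convex combination of the $x_j$.

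The pair $(c,x_j)$ consists of $N$ independent Gaussian pairs of correlation $|z|$. Its information density has mean $-\frac N2\log(1-|z|^2)=(C+o(1))N$ and variance $N|z|^2\le N$.

For $r>C$, take $\gamma=(C+r)N/2$. Chebyshev's inequality gives $\mathbb P(\imath_j>\gamma)=O(1/N)$. Since $m=o(N)$, Lemma 5 and (5) give $\mathbb EA_P\to0$. ∎

### 3.3 Discussion

For a centrally symmetric shape of largest norm $R$, we have $\tan\theta=R$. Segments, $L_1$ balls, $L_2$ balls and ellipsoids with this largest norm therefore share the capacity $\frac12\log(1+R^{-2})$. This is Shannon's formula with signal-to-noise ratio $R^{-2}$. Knowing the variability of every object in advance gives a linear readout no gain in rate.

The one-versus-all estimate in [3] corresponds to the rate $\frac12\cos^2\theta$. This is the first term of $C=\frac12\cos^2\theta+\frac14\cos^4\theta+\cdots$.

A fixed number $m\ge2$ of independent Gaussian points is, after scaling, a shape with $\cos^2\theta=1/m$. So the multiclass perceptron with $m$ random examples per class has strong capacity $\frac12\log\frac m{m-1}$.

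The factor $\Lambda$ in Theorem 3 cannot be smaller than a constant times $N$. For the objects $\{x_0\pm Ru_1\}$ and $P=\lfloor N/2\rfloor$, all points are linearly independent, so $A_P=1$. Yet Lemma 5 gives $\limsup_{R\to\infty}V(t)\le2/\sqrt t$.

## 4 Recognition with General Discrete Responses

### 4.1 Model

Each object has a fixed number $m$ of views. The responses of one neuron to these views form a vector $\xi=(\xi_1,\dots,\xi_m)$. Its law $\pi$ is arbitrary, with finite support $\Omega\subset\mathbb R^m$, and its marginals are $\pi_j$. An object is an $N\times m$ array with independent rows of law $\pi$. The columns $x_j$ are the points of its manifold. Define

$$C(\pi)=\min\Big\{\max_jI(\xi;\zeta_j):\ \zeta_j\sim\pi_j,\ \ \sum_j\lambda_j\mathbb E[\zeta_j\mid\xi]=\sum_j\lambda_j\xi_j\Big\}. \tag{6}$$

The minimum is over convex weights $\lambda$ and joint laws of the pairs $(\xi,\zeta_j)$. The feasible set is compact and contains $\zeta_j=\xi_j$.

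### 4.2 A Finite Obstruction

We replace the two objects of Lemma 5 by a finite family. The center of each member will be an average of views about which that member carries little information.

**Lemma 7.** Let $\lambda$ be optimal in (6), and let $\delta>0$. There are a finite set $\mathcal W$, doubly stochastic matrices $T_1,\dots,T_m$ indexed by $\mathcal W$, and jointly distributed vectors $\xi(a)\sim\pi$ for $a\in\mathcal W$, with two properties.

(i) For every $a$, $\ \sum_{j,b}\lambda_jT_j(a,b)\,\xi_j(b)=\sum_j\lambda_j\xi_j(a)$.

(ii) If $T_j(a,b)>0$, then $I(\xi(a);\xi_j(b))\le C(\pi)+\delta$.

*Proof.* Let $Q_j$ be the optimal law of $(\xi,\zeta_j)$. For a large integer $L$, choose a law $\pi'$ on $\Omega$ whose masses are multiples of $1/L$ and lie within $1/L$ of those of $\pi$. With $\beta=1/(L\min\pi)$, we have $\pi'\ge(1-\beta)\pi$ and $\pi\ge(1-\beta)\pi'$.

Let $Q_j'$ be $(1-\beta)Q_j$ plus the image of $\pi'-(1-\beta)\pi$ under $\omega\mapsto(\omega,\omega_j)$. Its marginals are $\pi'$ and $\pi'_j$, and

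$$\sum_j\lambda_j\sum_yQ_j'(\omega,y)(y-\omega_j)=0\qquad\text{for every }\omega\in\Omega. \tag{7}$$

The matrix $LQ_j'$ has integer row and column sums. By integrality of flow polytopes, it is the mean of a random integer matrix $B_j$ with the same row and column sums, whose entries differ from its own by at most one.

Let $\mathcal W$ be the set of words $a=(a^1,\dots,a^L)\in\Omega^L$ with empirical law $\pi'$. Given $a$, draw $B_j$. Then draw $b\in\mathcal W$ uniformly, subject to the pairs $(a^i,b^i_j)$, $i\le L$, having the counts $B_j$. Such words exist because the row and column sums match. Let $T_j(a,\cdot)$ be the law of $b$.

Permutations of the positions preserve $T_j$ and act transitively on $\mathcal W$. Hence $T_j$ is doubly stochastic. Invariance under the permutations that fix $a$ gives

$$\sum_bT_j(a,b)\,b^i_j=\frac1{\pi'(a^i)}\sum_yQ'_j(a^i,y)\,y .$$

By (7), the map $a\mapsto a^i$ satisfies (i) for each $i$. Constant maps also satisfy (i).

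With probability $1-\beta$, choose $i$ uniformly and put $\xi(a)=a^i$ for all $a$. Otherwise give all the $\xi(a)$ one common value, drawn from $(\pi-(1-\beta)\pi')/\beta$. Each $\xi(a)$ then has law $\pi$. If $T_j(a,b)>0$, the law of $(\xi(a),\xi_j(b))$ is within $O(1/L)$ of $Q_j$. Continuity of mutual information gives (ii) for large $L$. ∎

### 4.3 Capacity

**Theorem 8.** For every finitely supported $\pi$, the recognition capacity is $C(\pi)$, with or without biases.

*Proof. Achievability.* Let $r<r'<C(\pi)$. Let $\mathcal K_j\subset L^2(\pi)$ consist of the functions $\mathbb E[\zeta\mid\xi]-\xi_j$ with $\zeta\sim\pi_j$ and $I(\xi;\zeta)\le r'$. These sets are compact and convex. By (6), the convex hull of their union omits zero. Separation gives a function $\phi:\Omega\to\mathbb R$ such that, for every $j$,

$$\mathbb E[\phi(\xi)\zeta]<\mathbb E[\phi(\xi)\xi_j]\qquad\text{whenever }\zeta\sim\pi_j\text{ and }I(\xi;\zeta)\le r'. \tag{8}$$

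Give a unit only to objects whose rows have empirical law within $N^{-1/4}$ of $\pi$. Let its $i$th weight be $\phi$ of the $i$th row, with no bias. Then $\eta\to1$.

Suppose that $M$ and $M'$ have units and $w'\cdot x_j\ge w\cdot x_j$. Let $Q$ be the joint empirical law of the rows of $M'$ and the entries of $x_j$. Its marginals are $\pi+o(1)$ and $\pi_j+o(1)$, and $\mathbb E_Q[\phi(\xi)\zeta]\ge\mathbb E[\phi(\xi)\xi_j]-o(1)$.

By compactness and (8), $\mathrm{KL}(Q\,\|\,\pi\otimes\pi_j)>r'$ for all large $N$. There are polynomially many empirical laws, and each has probability at most $e^{-N\,\mathrm{KL}}$. Thus $Pp\to0$, and Theorem 3 gives $\mathbb EA_P\to1$.

*Converse.* Let $r>C(\pi)+2\delta$. Take $N$ independent copies of the family in Lemma 7, one for each neuron. This gives objects $M^a$, $a\in\mathcal W$, each distributed according to the ensemble. Write $x_j^a$ for their points and $c^a=\sum_j\lambda_jx^a_j$ for their centers.

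Fix any rule, write $\ell_a$ for the unit of $M^a$, and take $t$ from (5). Apply Lemma 4 with $\gamma=(C(\pi)+2\delta)N$. By (ii) and the law of large numbers, the following holds with probability $1-o(1)$, uniformly over rules: if all the $M^a$ lie in $G$, then

$$\ell_a(x_j^b)\le q(x_j^b)<\ell_b(x_j^b)\qquad\text{whenever }T_j(a,b)>0 .$$

These inequalities cannot all hold. By (i) and double stochasticity, they would give

$$\sum_a\ell_a(c^a)=\sum_{a,b,j}\lambda_jT_j(a,b)\,\ell_a(x_j^b)<\sum_{a,b,j}\lambda_jT_j(a,b)\,\ell_b(x_j^b)=\sum_b\ell_b(c^b).$$

Hence $|\mathcal W|\,(1-\mathbb P(G))\ge1-o(1)$. By (5), $\limsup\mathbb EA_P\le1-1/|\mathcal W|$. ∎

**Corollary 9.** Suppose also that the views are exchangeable, and let $c=\frac1m\sum_j\xi_j$. Then

$$C(\pi)=\min\{I(c;\zeta):\ \zeta\sim\pi_1,\ \mathbb E[\zeta\mid c]=c\}. \tag{9}$$

If the responses lie in $\{0,1\}$, the capacity is strong and equals $H_2(\mathbb Ec)-\mathbb EH_2(c)$, where $H_2$ is the binary entropy.

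*Proof.* A coupling in (9), used for every $j$ with uniform weights, is feasible in (6) and has the same information.

Conversely, take a feasible point of (6), and let $\zeta=\zeta_J$ with $J$ drawn independently from $\lambda$. Exchangeability gives $\mathbb E[\xi_j\mid c]=c$, so $\mathbb E[\zeta\mid c]=c$. Data processing and convexity give $I(c;\zeta)\le I(\xi;\zeta)\le\max_jI(\xi;\zeta_j)$.

For binary responses, the only coupling in (9) is that of $(c,\xi_1)$. Lemma 5 with uniform weights, the law of large numbers and (5) then give $\mathbb EA_P\to0$ above capacity. ∎

### 4.4 Discussion

For exchangeable views, the capacity depends on only two histograms: that of a neuron's mean response to an object, and that of its response to a single view. The minimizer in (9) is known as the martingale Schrödinger bridge between these laws [16].

## 5 Recognition of Manifolds of Any Dimension

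### 5.1 Model

In this section units are bias-free, so we may normalize all points to unit length. Let $M=gM_0$, where $g$ is uniform on the orthogonal group $O(N)$. The shape $M_0\subset S^{N-1}$ is compact and independent of $g$, and it may be random. This includes the Gaussian manifolds of Section 3 in every dimension, provided they avoid the origin.

If $M$ has the unit $u\in S^{N-1}$, the competitors that tie or win somewhere on $M$ form the *Voronoi flower*

$$F(M,u)=\{v\in S^{N-1}:\ v\cdot x\ge u\cdot x\text{ for some }x\in M\}.$$

This is the union of the caps centered on $M$ whose boundaries pass through $u$. Put $\varphi(M)=\inf_u\sigma(F(M,u))$.

### 5.2 A Convex Form of the Flower

**Lemma 10.** Given $B\ge0$ and $\delta>0$, there are $h>0$ and $\lambda\in(0,1)$ such that the following holds for large $N$. Let $\varphi(M)\ge e^{-BN}$, and let $\hat M\subset M$ be a finite $h$-net. Then for all $|u|\le1$,

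$$\mathcal H(u):=\mathbb E_{v\sim\sigma}\max_{x\in\hat M\cup\{0\}}(\lambda v-u)\cdot x\ \ge\ e^{-(B+\delta)N}.$$

*Proof.* Choose $\alpha\in(0,\pi/8)$ with $\sin4\alpha<e^{-B-1}$. Choose $s\in(0,\alpha)$ with $(\alpha-s)/(\alpha+s)>e^{-\delta/2}$. Put $h=1-\lambda=\frac16s\sin\alpha$.

If $u\cdot x\le0$ for some $x\in\hat M$, then $\mathcal H(u)\ge\lambda\,\mathbb E(v\cdot x)_+$, which is of order $N^{-1/2}$. Otherwise normalizing $u$ can only decrease $\mathcal H$, so assume $|u|=1$. The angle $\alpha_x$ between $u$ and any $x\in M$ is then at most $\pi/2+2h\le\pi-\alpha$.

The caps of the flower with $\alpha_x\le2\alpha$ lie within angle $4\alpha$ of $u$. The other caps therefore cover a set of measure at least $\frac12e^{-BN}$. Shrink their radii by $\alpha$, and call the union of the shrunken caps $Z$. Writing $Z_t$ for the open angular $t$-neighborhood of $Z$, Lemma 14 in the Appendix gives

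$$\sigma(Z_{\alpha-s})\ge e^{-\delta N/2}\sigma(Z_{\alpha+s})\ge\tfrac12e^{-(B+\delta/2)N}.$$

For $v\in Z_{\alpha-s}$, some $x\in M$ satisfies

$$(v-u)\cdot x\ge\cos(\alpha_x-s)-\cos\alpha_x\ge s\sin\alpha=6h .$$

The nearest net point $\hat x$ has $(\lambda v-u)\cdot\hat x\ge3h$. Integrating over $Z_{\alpha-s}$ proves the lemma. ∎

### 5.3 Capacity

**Theorem 11.** Suppose that $-\frac1N\log\varphi(M_0)$ converges in probability to a finite constant $C$. Then the recognition capacity with bias-free units is $C$.

*Proof. Achievability.* Choose $u(M_0)$ whose flower has measure at most $\varphi(M_0)+e^{-CN}$. Give $gM_0$ the unit $gu(M_0)$. These units are independent and uniform on the sphere, so a union bound gives $\mathbb EA_P\to1$ for $r<C$.

*Converse.* Let $r>C+2\delta$, and suppose $\mathbb EA_P\to1$ along a subsequence. Take $h$ and $\lambda$ from Lemma 10 with $B=C+\delta$. Replace each shape by an $h$-net $\hat M$ of at most $(3/h)^N$ points. By (5), there are rules with

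$$\eta\to1,\qquad p\le e^{-(r-o(1))N}. \tag{10}$$

*Step 1: an anchor for each shape.* Let $u$ minimize $\mathcal H$ on the unit ball, and let $x(v)$ be the almost surely unique maximizer in its definition. Put

$$z=\mathbb E\,x(v),\qquad\rho=\mathbb E\,[v\cdot x(v)].$$

Since $\nabla\mathcal H(u)=-z$, optimality gives $u\cdot z=|z|$. Thus $\mathcal H(u)=\lambda\rho-|z|\ge0$, and so $|z|\le\lambda\rho$. By Lemma 10, $\rho\ge e^{-(C+2\delta)N}$ with probability tending to one.

Write $z=|z|a$, where $a$ is a unit vector in the convex cone generated by $\hat M$. Invariance under the orthogonal maps fixing $v$ gives

$$\mathbb E_g\big[g\,x(g^{-1}v)\big]=\rho v\qquad\text{for every }v\in S^{N-1}. \tag{11}$$

*Step 2: normalizing the rule.* Call an object *calm* if it has a unit and is incompatible with an independent object with probability at most $Np$. By Markov's inequality, objects are calm with probability $1-o(1)$. Fix one calm object and subtract its unit from all units. This preserves compatibility.

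Let $L$ be the least $s\ge0$ with $\mathbb P(\text{calm},\ |w|>s)\le1/N$. Most objects have a unit compatible with the fixed one, so $L>0$. Fix a second calm object, with unit $w_1$ satisfying $|w_1|\ge L$.

Let $G$ be the set of calm objects that have $|w|\le L$ and are compatible with both fixed objects. Then $\mathbb P(G)\to1$. Set $w=0$ outside $G$. On $G$ we have $w\cdot ga\ge(w_1\cdot ga)_+$. Since $ga$ is uniform on the sphere, the Cauchy–Schwarz inequality gives, for large $N$,

$$J:=\mathbb E[w\cdot ga]\ \ge\ \mathbb E(w_1\cdot ga)_+-|w_1|\sqrt{\mathbb P(G^c)/N}\ \ge\ \frac{L}{K\sqrt N}. \tag{12}$$

*Step 3: comparing an object with its competitors.* Fix a shape. Let primes refer to an independent object, and let $\mathbb E'$ average over it. For an $N\times N$ matrix $Y$, define

$$\tau(Y)=\sup_\chi\big(\mathbb E'[w'\cdot Y\chi]\big)_+ .$$

Here $\chi$ ranges over functions of the primed object with values in $\hat M\cup\{0\}$ and $\mathbb E'\chi=z$. The function $\tau$ is nonnegative, convex and positively homogeneous.

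For orthogonal $g$, the choice $\chi=x(g^{-1}g'a')$ is admissible. By (11),

$$\mathbb E_g\,\tau(g)\ge\rho J. \tag{13}$$

Now suppose the object $(g,M_0)$ lies in $G$, and let $\chi$ be admissible. Then $w'\cdot g\chi\le w\cdot g\chi$, unless the primed object lies in $G$ and is incompatible with it. That exception has probability at most $Np$, and the excess is at most $2L$. Therefore

$$\tau(g)\le w\cdot gz+2LNp\le\lambda\rho\;w\cdot ga+2LNp. \tag{14}$$

With probability $1-o(1)$, the shape satisfies both $\rho\ge e^{-(C+2\delta)N}$ and $\mathbb P(G^c\mid M_0)\le\sqrt{\mathbb P(G^c)}$. For these shapes, Lemma 15 in the Appendix and the Cauchy–Schwarz inequality give $\mathbb E_g[\tau\mathbf 1_G]\ge(1-o(1))\,\mathbb E_g\tau$, uniformly.

Combine this with (13) and (14), divide by $\rho$, and integrate over these shapes. Since $w\cdot ga\ge0$ everywhere, we obtain

$$(1-o(1))J\le\lambda J+2LNp\,e^{(C+2\delta)N}.$$

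The constant $\lambda<1$ is fixed, so this contradicts (10) and (12). ∎

### 5.4 Balls

**Corollary 12.** Let $e_0,\dots,e_D$ be a uniformly random orthonormal frame, and let $M=\{e_0+R\sum_{i=1}^Ds_ie_i:|s|\le1\}$ with $R>0$ fixed. Suppose $D/N\to d\in(0,1)$. The capacity with bias-free units is given by (1) if $R^2d<1$, and it is zero otherwise.

*Proof.* Let $u^*$ be the reflection of a unit vector $u$ in the line through $e_0$. On $M$ we have $\frac12(u+u^*)\cdot x\le e_0\cdot x$. So $F(M,e_0)$ lies in the union of the two congruent flowers $F(M,u)$ and $F(M,u^*)$. Hence $\varphi(M)$ is within a factor of two of $\sigma(F(M,e_0))$.

Let $a=v\cdot e_0$, and let $b$ be the length of the projection of $v$ on the span of the axes. Then $F(M,e_0)=\{a+Rb\ge1\}$. The density of $(a,b)$ is proportional to $b^{D-1}(1-a^2-b^2)^{(N-D-3)/2}$. By Laplace's method and Theorem 11,

$$C=\min_{a+Rb\ge1}\Big[\frac d2\log\frac d{b^2}+\frac{1-d}2\log\frac{1-d}{1-a^2-b^2}\Big].$$

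The bracket is convex and has its minimum, zero, at $(0,\sqrt d)$. This point is feasible when $R^2d\ge1$. Otherwise the constraint is active, and $1-a^2-b^2=b\,(2R-(1+R^2)b)$. The minimum is then at $b=R(1+d)/(1+R^2)$, and substitution gives (1). ∎

As $d\to0$, formula (1) tends to the capacity of Theorem 6. For $R<1$ and $d\to1$, it tends to $-\log\sin2\theta$ with $\tan\theta=R$. This is the classical achievable rate for packing caps of radius $\theta$ [9].

## 6 Extension to View-Tuned Units

Give every object $k$ units, and let its output be their maximum. Define recognizable sets and capacity as before, using these outputs. For a fixed shape $\mathcal S$ as in Section 3, let $\theta_k$ be the least half-angle for which $k$ circular cones cover all the vectors $(1,s)$.

**Corollary 13.** For Gaussian manifolds of fixed shape, and fixed $k$ with $\theta_k>0$, the strong capacity with $k$ units per object is $-\log\sin\theta_k$.

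*Proof.* For achievability, use the unit of Theorem 6 for each of the $k$ cones. The union bound grows by a factor $k^2$.

For the converse, take $0<h<\theta_k$ and a finite set $E\subset\mathcal S$ whose directions form an angular $h$-net. Every partition of $E$ into $k$ parts has a part of angular radius at least $\theta_k-h$.

For each recognized object, partition $E$ according to which of its own units is largest, and select such a part. The objects that select the same part $E'$ form a recognizable set, with one unit each, for the shape $E'$. There are finitely many choices of $E'$. By Theorem 6, each accounts for a vanishing expected fraction of the objects when $r>-\log\sin(\theta_k-h)$. Finally let $h\to0$. ∎

A smooth compact shape of intrinsic dimension $d_0\ge1$ has $\theta_k\asymp k^{-1/d_0}$. Its capacity is then $(\log k)/d_0+O(1)$, so the intrinsic dimension sets the gain from pooling over views.

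## Appendix: Two Standard Inequalities

The first is a form of the Bishop–Gromov inequality.

**Lemma 14.** For $Z\subset S^{N-1}$ and $0<t'<t\le\pi$, we have $\sigma(Z_{t'})\ge(t'/t)^N\sigma(Z_t)$.

*Proof.* Suppose first that $Z$ is finite. Contract each Voronoi cell toward its center along geodesics, by the factor $\kappa=t'/t$. This maps the part of $Z_t$ in the cell into the part of $Z_{t'}$ in the same cell. At distance $s$ from the center, the Jacobian is $\kappa(\sin\kappa s/\sin s)^{N-2}\ge\kappa^{N-1}$. For general $Z$, take an increasing sequence of finite subsets whose union is dense in $Z$. ∎

The second uses the comparison of orthogonal and Gaussian matrices due to Marcus and Pisier [17].

**Lemma 15.** Let $\tau$ be a finite, nonnegative, convex and positively homogeneous function on $N\times N$ matrices. For $g$ uniform on $O(N)$, we have $\mathbb E\,\tau(g)^2\le K(\mathbb E\,\tau(g))^2$.

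*Proof.* Write a standard Gaussian matrix as $Y=g\Sigma$, where $\Sigma=(Y^{\mathsf T}Y)^{1/2}$ is independent of $g$. Then $\mathbb E\Sigma=s_N\mathrm{Id}$ with $s_N\ge\sqrt N/K_1$, because $\operatorname{tr}\Sigma\ge\|Y\|_F^2/\|Y\|$. Jensen's inequality gives $s_N^2\,\mathbb E\tau(g)^2\le\mathbb E\tau(Y)^2$.

The matrix $\Sigma/\|\Sigma\|$ is a convex combination of orthogonal matrices. Hence $\mathbb E\tau(Y)\le\mathbb E\|Y\|\;\mathbb E\tau(g)\le2\sqrt N\,\mathbb E\tau(g)$.

Let $b$ be the Lipschitz constant of $\tau$. Then $\tau$ dominates the positive part of a linear function of norm $b$, so $\mathbb E\tau(Y)\ge b/\sqrt{2\pi}$. The Gaussian Poincaré inequality gives $\operatorname{Var}\tau(Y)\le b^2$. Thus $\mathbb E\tau(Y)^2\le(1+2\pi)(\mathbb E\tau(Y))^2$, and the three estimates together prove the lemma. ∎
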